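# How far can cuts strengthen the sequential assignment model of the Delivery Man Problem with open time windows?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sequential assignment formulation of Heilporn, Cordeau and Laporte for the Delivery Man Problem is analysed for $n$ customers with open time windows and arbitrary asymmetric travel times. To isolate the effect of the windows, the convex hull of the Hamiltonian paths is added to every relaxation at no charge. The worst-case integrality gap of their strengthened model is then $\Theta(n)$, and $n$ explicit inequalities reduce it to at most $(\sqrt n+3)/2$. This bound is asymptotically best possible, leading constant included, in two senses. Unless NP = coNP, every family of cuts whose violation has polynomial certificates leaves a gap of at least $\sqrt n/2-O(n^{1/4})$ for infinitely many $n$. Without any complexity assumption, every linear or semidefinite extended formulation of size $\exp(o(n^{1/4}))$ that depends only on the windows and on lower bounds for the travel times leaves a worst-case gap of at least $(1/2-o(1))\sqrt n$. Both limits use travel times that violate the triangle inequality. In contrast, branching into $O(n^2)$ subproblems gives a gap of at most 6.

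*Keywords:* Delivery Man Problem; Time windows; Integrality gap; Cutting planes; Extended formulations

## 1. Introduction

In the *Delivery Man Problem with Time Windows* (DMPTW), a vehicle leaves a depot 0 and visits each node of $N=\{1,\dots,n\}$ once, without returning. Travelling from $i$ to $j$ takes time $c_{ij}\ge 0$. These times need not be symmetric or satisfy the triangle inequality. Service at node $j$ must begin within a window $[e_j,l_j]$, and the vehicle waits if it is early. The objective is the sum, over $N$, of the times elapsed between the departure from the depot and the beginning of service. We consider *open* time windows, meaning that only the depot has a finite latest time.

Heilporn et al. [1] introduced a sequential assignment model (S-DMP) for this problem. For open windows, they showed that most of its time constraints define facets, possibly after strengthening and under mild conditions. The exceptions are the window constraints from the third position onward. They regarded this as theoretical evidence that the model is strong. Its routing part is due to Picard and Queyranne [2], and the associated polytope was studied by Abeledo et al. [3]. Ascheuer et al. [4] gave a polyhedral study of time windows in arc variables. Worst-case guarantees for other relaxations were obtained by Goemans et al. [5] for single machine scheduling with release dates, and by Friggstad and Swamy [6] for the asymmetric problem with the triangle inequality and no windows. We know of no published worst-case analysis of the time constraints of (S-DMP).

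Limits on linear descriptions have been studied more widely. Karp and Papadimitriou [7] showed that NP-hard problems have no complete linear description in NP unless NP = coNP. Fiorini et al. [8] proved that the traveling salesman polytope has no compact extended formulation. Lower bounds for approximate formulations of constraint satisfaction problems were given by Kothari et al. [9] and, recently, by Pelleriti and Pokutta [10]. Applied directly to the DMPTW, such arguments show that routing is hard, but say nothing about the windows. The closest work in spirit is that of Avis and Tiwary [11], who proved that the traveling salesman polytope remains hard to describe when the 2-matching or simple comb inequalities are not counted.

Our purpose is to determine how much the time constraints of [1] can be improved when *no* routing inequality is counted. We give every relaxation the exact convex hull of the Hamiltonian paths. The constraints of [1] then leave a gap of order $n$, and one additional inequality per position reduces it to $\sqrt n/2+O(1)$. Our main results show that, for general travel times, cuts can do essentially no better. The first covers all cuts whose violation can be certified in polynomial time, and assumes NP ≠ coNP. The second needs no such assumption. It covers linear and semidefinite formulations of size $\exp(o(n^{1/4}))$ that are kept fixed when travel times increase. Neither result restricts the number of service times or auxiliary variables in a cut.

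Section 2 defines the relaxation and evaluates its gap, and Section 3 presents the new inequalities. The two lower bounds are proved in Section 4. Branching is considered in Section 5, and conclusions are drawn in Section 6. The construction underlying both lower bounds is given in the Appendix.

## 2. The sequential assignment formulation

Let $(0=\pi(0),\pi(1),\dots,\pi(n))$ be a Hamiltonian path. In (S-DMP), $\sigma_t$ is the service time at position $t$, the variable $y_{jt}$ indicates that $\pi(t)=j$, and $w^t_{ij}$ ($t\ge2$) indicates that $\pi(t-1)=i$ and $\pi(t)=j$. Since $y$ is a linear function of $w$, we work in the space of $(\sigma,w)$. We write $w^\pi$ for the vector of path $\pi$, and
$$Q=\operatorname{conv}\{w^\pi:\pi\text{ is a Hamiltonian path}\}.$$

Delaying the departure never increases the objective. We therefore fix $\sigma_0=l_0$, take this instant as the origin of time, and raise any negative $e_j$ to zero. An instance is then a pair $(c,e)\ge0$. A point $(\sigma,w^\pi)$ is feasible if
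$$\sigma_t\ge\max\{e_{\pi(t)},\ \sigma_{t-1}+c_{\pi(t-1)\pi(t)}\}\qquad t=1,\dots,n.$$
Let $P(c,e)$ be the convex hull of the feasible points, and $z^*$ the minimum of $\sum_{t=1}^n\sigma_t$ over it. Adding a nonnegative nondecreasing vector to $\sigma$ preserves membership in $P(c,e)$. Also, $P(c',e)\subseteq P(c,e)$ whenever $c'\ge c$.

Our basic relaxation $B(c,e)$ is defined by
$$w\in Q\tag{1}$$
$$\sigma_1\ge\sum_{j}\max\{c_{0j},e_j\}\,y_{j1}\tag{2}$$
$$\sigma_t-\sigma_{t-1}\ge\sum_{i\ne j}c_{ij}w^t_{ij}\qquad t=2,\dots,n\tag{3}$$
$$\sigma_t\ge\sum_{i\ne j}\max\{e_j,e_i+c_{ij}\}\,w^t_{ij}\qquad t=2,\dots,n.\tag{4}$$

Constraint (1) implies every valid routing inequality. Constraints (2)–(4) are inequalities (38), (21), (58) and (70) of [1], and they imply the other time constraints of that model. Hence $B(c,e)$ is at least as strong as the linear relaxation of the strengthened (S-DMP). Its optimal value $z_B$ is the Lagrangian bound obtained by dualizing (2)–(4) and solving the routing subproblem exactly.

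For a set $R\supseteq P(c,e)$, let $z(R)$ be the infimum of $\sum_t\sigma_t$ over $B(c,e)\cap R$. The *gap* of this relaxation is $z^*/z(R)$.

**Lemma 1.** *Let $(\sigma,w)\in B(c,e)$, and let $\pi$ be a random path with $\mathbb E\,w^\pi=w$. Then*
$$z^*\le\sum_t\sigma_t+\mathbb E\sum_t\max_{s\le t}e_{\pi(s)}.$$

**Proof.** By induction, the earliest service time at position $t$ of $\pi$ is at most $\max_{s\le t}e_{\pi(s)}+\sum_{s\le t}c_{\pi(s-1)\pi(s)}$. By (2) and (3), the last sum has expectation at most $\sigma_t$. Summing over $t$ gives the result. □

**Proposition 1.** *Every instance satisfies $z^*\le\frac{n+3}2z_B$. For every even $n$, some instance satisfying the triangle inequality has $z^*\ge\frac n8z_B>0$.*

**Proof.** In Lemma 1, constraints (2) and (4) give $\mathbb E\max_{s\le t}e_{\pi(s)}\le\sum_{s\le t}\sigma_s$. Since $\sigma$ is nondecreasing,
$$\sum_t\sum_{s\le t}\sigma_s=\sum_s(n+1-s)\sigma_s\le\frac{n+1}2\sum_s\sigma_s,$$
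which proves the upper bound.

For the lower bound, let $N_1=\{0,1,\dots,n/2\}$. Set $c_{ij}=n$ if $i\notin N_1$ and $j\in N_1$, and $c_{ij}=0$ otherwise. Set $e_1=1$, and $e_j=0$ for the other nodes of $N$. A path either uses an arc of length $n$ or visits node 1 within its first $n/2$ positions, so $z^*\ge n/2$. Let $w$ be the average of all paths that visit $N_1$ first. Node 1 occupies each position with probability at most $2/n$, so $\sigma_t=4/n$ satisfies (2)–(4). Hence $z_B\le4$. □

## 3. A strengthened formulation

Number the nodes so that $e_1\ge\dots\ge e_n$, and put $e_{n+1}=0$. Define
$$\Delta_m=e_m-e_{m+1},\qquad Y_{mt}=\sum_{j=1}^m\sum_{s=1}^ty_{js}.$$
We append the inequalities
$$\sigma_t\ge e_{n-t+1}+\sum_{m=1}^{n-t}\frac{\Delta_m}{m}\,Y_{mt}\qquad t=1,\dots,n.\tag{5}$$
They are aggregated forms of the mixing inequalities of Günlük and Pochet [12] and Atamtürk et al. [13], combined with a quantile bound as in Luedtke et al. [14]. Their interest here lies in the following guarantee.

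**Proposition 2.** *Inequalities (5) are valid for $P(c,e)$. Every point of $B(c,e)$ that satisfies them has $z^*\le\frac{\sqrt n+3}{2}\sum_t\sigma_t$.*

**Proof.** For a path $\pi$, let $I_{mt}=1$ if one of the nodes $1,\dots,m$ lies in the first $t$ positions, and $I_{mt}=0$ otherwise. Then
$$\max_{s\le t}e_{\pi(s)}=\sum_{m=1}^n\Delta_mI_{mt},\qquad \frac{Y_{mt}}m\le I_{mt}\le Y_{mt},$$
and $I_{mt}=1$ whenever $m>n-t$. Feasible points have $\sigma_t\ge\max_{s\le t}e_{\pi(s)}$, and $\sum_{m>n-t}\Delta_m=e_{n-t+1}$. This proves validity.

Now let $(\sigma,w)\in B(c,e)$ satisfy (5), and let $\mathbb E\,w^\pi=w$. Put $L_m=\frac1m\sum_{t\le n-m}Y_{mt}$, evaluated at $w$, and $X_m=\mathbb E\sum_tI_{mt}$. Summing (5) over $t$ yields
$$\sum_t\sigma_t\ge\sum_m\Delta_m(m+L_m).$$
We have $1\le X_m\le n$ and $X_m\le m+mL_m$. Therefore
$$m+L_m\ge m+\frac{X_m}m-1\ge2\sqrt{X_m}-1\ge\frac{2X_m}{\sqrt{X_m}+1}\ge\frac{2X_m}{\sqrt n+1}.$$
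It follows that
$$\mathbb E\sum_t\max_{s\le t}e_{\pi(s)}=\sum_m\Delta_mX_m\le\frac{\sqrt n+1}2\sum_t\sigma_t,$$
and Lemma 1 completes the proof. □

## 4. Limits of further strengthening

Inequalities (5) ignore the travel times and use only averages of position variables. We now show that much richer cuts have the same worst case.

The idea is to build a fractional path that has two possible decompositions. There are about $\sqrt n$ nodes with $e_j=1$, and visiting any of them early costs about $n$. In the first decomposition, every path visits exactly one of these nodes early. In the second, all of them are visited early with probability about $1/\sqrt n$, and otherwise all are visited near the end. The expected cost is then about $2\sqrt n$. The first decomposition always exists, so the point lies in $Q$. The second exists only if a given Boolean circuit is satisfiable.

Let $\Gamma$ be a Boolean circuit of bounded fan-in, with *visible* inputs $u\in\{0,1\}^q$ (possibly $q=0$) and further inputs $\xi$. Let $|\Gamma|$ be its number of gates and inputs, and let
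$$U=\{u:\Gamma(u,\xi)=1\text{ for some }\xi\}.$$

**Lemma 2.** *There is a constant $C\ge 1$ such that, given $\Gamma$ and $n\ge C|\Gamma|$, the following can be computed in time polynomial in $n$:*

- *an instance $(c,e)$ on $n$ nodes, with $c_{ij}\in\{0,n\}$, $c_{0j}=0$ and $e_j\in\{0,1\}$;*
- *an integer $h\le C(|\Gamma|+\sqrt n)$, and a vector $\sigma^*$ with $\sum_t\sigma^*_t\le2\sqrt n+Cn^{1/4}$;*
- *an affine map $\Phi:[0,1]^q\to Q$, and pairwise disjoint sets $A_i^0,A_i^1$ ($i=1,\dots,q$) of arcs between nodes of $N$.*

*They have the following properties.*

*(a) The total weight of $\Phi(u)$, over all positions, is $u_i$ on $A^1_i$ and $1-u_i$ on $A_i^0$.*

*(b) If $u\in U$, then $(\sigma^*,\Phi(u))\in P(c,e)$.*

*(c) Suppose that a Hamiltonian path uses only arcs with $c_{ij}=0$, and that its first $h$ nodes have $e_j=0$. Then there is $u\in U$ such that, for every $i$, the path uses an arc of $A_i^{u_i}$ within its first $h$ positions.*

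The proof is given in the Appendix. Note that a path violating either hypothesis of (c) has cost at least $n-h$.

### 4.1. Certifiable cuts

A family of cuts assigns to each rational instance a set $F(c,e)\supseteq P(c,e)$, consisting of the points that satisfy all its cuts. We call the family *certifiable* if the following problem is in NP: given an instance and a rational point, decide whether the point lies outside $F(c,e)$.

This includes polynomially separable families and projections of linear extended formulations that can be generated in polynomial time. It also includes every family of inequalities of polynomial encoding length whose membership can be verified from a short certificate. Such a family may be exponentially large and NP-hard to separate, and it may depend on all the data.

**Proposition 3.** *Let $\rho_n=\sqrt n/2-(C+1)n^{1/4}$, with $C$ as in Lemma 2. Unless NP = coNP, every certifiable family $F$ has, for infinitely many $n$, an instance on $n$ nodes with $z^*>\rho_n\,z(F(c,e))$.*

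**Proof.** Suppose that $z^*\le\rho_n\,z(F(c,e))$ for all instances with $n\ge n_0$, where $n_0$ is large enough that $\rho_n>0$ for these $n$. Given a circuit $\Gamma$ without visible inputs, apply Lemma 2 with $n=\max\{n_0,\lceil(C|\Gamma|)^{4/3}\rceil\}$. Then $h\le n^{3/4}+C\sqrt n$, and $\Phi$ is a single point of $Q$. Let $p=(\sigma^*,\Phi)$.

If $\Gamma$ is satisfiable, then $p\in P(c,e)$ by (b). Hence $p$ satisfies (2)–(4) and lies in $F(c,e)$.

If $\Gamma$ is unsatisfiable, no path satisfies the hypotheses of (c). Hence
$$z^*\ge n-n^{3/4}-C\sqrt n>\rho_n\,(2\sqrt n+Cn^{1/4})\ge\rho_n\sum_t\sigma_t^*,$$
and so $p\notin B(c,e)\cap F(c,e)$. Since $\Phi\in Q$, the point $p$ violates one of (2)–(4) or lies outside $F(c,e)$.

Thus $\Gamma$ is unsatisfiable if and only if $p$ violates (2)–(4) or lies outside $F(c,e)$. This condition is in NP, so NP = coNP. □

The last step is in the spirit of [7]. The additional feature is that $p$ satisfies all routing inequalities whether or not $\Gamma$ is satisfiable. The complexity assumption is necessary: if NP = coNP, the single cut $\sum_t\sigma_t\ge z^*$ is certifiable.

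### 4.2. Extended formulations

A set has an extended formulation of size $r$ if it is an affine image of a set defined by linear equations and one linear matrix inequality of order $r$. A system of $r$ linear inequalities is the diagonal case.

No lower bound on size can hold for formulations tailored to a single instance, again because of the cut $\sum_t\sigma_t\ge z^*$. We therefore consider a formulation valid for $P(c,e)$, and use it for all travel times $c'\ge c$. This covers, in particular, all cuts that depend only on $e$, such as (5). Constraints (2)–(4) are always written with the actual travel times.

We need three known results. Here $\operatorname{rank}_{\rm psd}$ denotes the positive semidefinite rank. A random string is $t$-wise uniform if its restriction to any set of at most $t$ coordinates is uniformly distributed.

**(K1)** (Factorization theorem; see [15] and [10, Theorem 2.4].) If a set has an extended formulation of size $r$, then any matrix of values of affine functions nonnegative on the set, at points of the set, has positive semidefinite rank at most $r+1$.

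**(K2)** (Pelleriti and Pokutta [10, Examples 1.1 and 1.2, Corollary 3.6].) There are constants $c_1,c_2>0$ with the following property. Let $d\ge1$ and $0<\eta\le1$. Let $U,U'\subseteq\{0,1\}^q$ be sets whose uniform distributions are $2d$-wise uniform, and assume that the Hamming distance satisfies $d_H(a,u)\ge\eta q$ for all $a\in U'$ and $u\in U$. Then the matrix $M_{au}=d_H(a,u)/q-\eta$ satisfies
$$c_2(\operatorname{rank}_{\rm psd}M)^2\ge\eta\exp(c_1d\eta^{3/2}).$$

**(K3)** (Gallager [16].) There is $\kappa>0$ such that, for every large multiple $q$ of 6, some binary $(q/2)\times q$ matrix with three ones per column has every set of at most $\kappa q$ columns linearly independent over $\mathbb F_2$.

**Proposition 4.** *For every $\varepsilon>0$ there is $\lambda>0$ such that, for all sufficiently large $n$, some instance $(c,e)$ on $n$ nodes has the following property. If $R\supseteq P(c,e)$ has a linear or semidefinite extended formulation of size at most $\exp(\lambda n^{1/4})$, then there are travel times $c'\ge c$ for which the instance $(c',e)$ satisfies*
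$$z^*\ge(1/2-\varepsilon)\sqrt n\;z(R).$$

**Proof.** Fix a small constant $\theta>0$, and set $q=6\lfloor\theta n/6\rfloor$ and $\eta=\theta/\sqrt n$. Let $U$ be the row space over $\mathbb F_2$ of the matrix in (K3). The uniform distribution on $U$, and on each of its translates, is $2d$-wise uniform for $d=\lfloor\kappa q/2\rfloor$.

We have $|U|\le2^{q/2}$, and a Hamming ball of radius $q/10$ has at most $2^{0.47q}$ points. Hence some string is at distance more than $q/10$ from $U$. Let $U'$ be the translate of $U$ containing it. All distances between $U'$ and $U$ then exceed $q/10$.

Each coordinate of a vector of $U$ is a sum of three coefficients in a combination of the rows. Hence $U$ is defined by a circuit of size $O(q)$. For $\theta$ small enough, Lemma 2 applies and gives $(c,e)$ with $h=O(\theta n+\sqrt n)$.

Let $R\supseteq P(c,e)$ have an extended formulation of size $r\le\exp(\lambda n^{1/4})$, and define
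$$R'=\{u\in[0,1]^q:\ (\sigma^*,\Phi(u))\text{ lies in }R\text{ and satisfies (2)–(4) for }(c,e)\}.$$
This convex set has an extended formulation of size at most $r+4n$, and it contains $U$ by (b). For $a\in U'$, the function $f_a(u)=\frac1q\sum_i|u_i-a_i|$ is affine on $[0,1]^q$. If $f_a\ge\eta$ on $R'$ for every $a\in U'$, then (K1) and (K2) give
$$c_2(r+4n+1)^2\ge\eta\exp(c_1d\eta^{3/2})=\eta\exp\big(\Omega(\theta^{5/2}n^{1/4})\big).$$
This is impossible when $\lambda$ is small in terms of $\theta$ and $n$ is large. Hence $f_a(\bar u)<\eta$ for some $a\in U'$ and $\bar u\in R'$.

Obtain $c'$ from $c$ by adding $10/q$ to every arc of $A_i^{1-a_i}$, for $i=1,\dots,q$. A path satisfying the hypotheses of (c) uses more than $q/10$ of these arcs within its first $h$ positions, and thus has $\sigma_h\ge1$. Every path therefore costs at least $n-h$ in $(c',e)$.

It remains to exhibit a cheap point of $B(c',e)\cap R$. Take $u^0\in U$ and let $u=(1-\eta)\bar u+\eta u^0$, so that $u\in R'$ and $f_a(u)<2\eta$. Put $w=\Phi(u)$ and
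$$v_t=\sum_{s=2}^t\sum_{i\ne j}(c'_{ij}-c_{ij})w^s_{ij}.$$
The vector $v$ is nonnegative and nondecreasing, and $v_n=10f_a(u)<20\eta$ by (a).

Replacing $c$ by $c'$ leaves (2) unchanged and increases the right-hand sides of (3) and (4) by at most $v_t-v_{t-1}$. Hence $(\sigma^*+v,w)\in B(c',e)$. This point also lies in $R$, because
$$(\sigma^*+v,w)=(1-\eta)\,(\sigma^*,\Phi(\bar u))+\eta\,(\sigma^*+v/\eta,\Phi(u^0)),$$
where the first point on the right is in $R$ and the second is in $P(c,e)$. Consequently,
$$z(R)\le(2+20\theta)\sqrt n+Cn^{1/4},\qquad z^*\ge n-O(\theta n+\sqrt n).$$
Choosing $\theta$ small in terms of $\varepsilon$ gives the result. □

## 5. Branching

Propositions 3 and 4 concern a single relaxation. They do not extend to a polynomial number of relaxations of the same kind.

**Proposition 5.** *For every instance, one can construct in polynomial time at most $8n^2$ subproblems, defined by fixing variables $y_{jt}$ to zero and imposing lower bounds on the $\sigma_t$, that together contain all feasible solutions. The bound given by (1)–(4) in each subproblem is at least $z^*/6$.*

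**Proof.** Let $e_1$ be the largest earliest time. If $e_1=0$, Lemma 1 gives $z_B=z^*$. Otherwise, let $L=\lceil\log_2n\rceil$ and $\theta_i=2^{-i}e_1$ for $i=0,\dots,L$. For a path $\pi$, let $X_i$ be the number of positions $t$ with $\max_{s\le t}e_{\pi(s)}\ge\theta_i$.

Create one subproblem for each integer sequence $0\le x_0\le\dots\le x_L\le\log_2n$. There are at most $2^{2L+1}\le8n^2$ such sequences. For every $i$, impose
$$y_{jt}=0\quad\text{if }e_j\ge\theta_i\text{ and }t\le n+1-2^{x_i+1},\qquad\qquad\sigma_t\ge\theta_i\quad\text{if }t>n-2^{x_i}.$$
A feasible solution belongs to the subproblem with $x_i=\lfloor\log_2X_i\rfloor$.

Consider a point of $B(c,e)$ satisfying these constraints. Every path in a decomposition of $w$ has $X_i<2^{x_i+1}$, and so
$$\sum_t\max_{s\le t}e_{\pi(s)}\le n\theta_L+\sum_i\theta_iX_i\le e_1+2\sum_i\theta_i2^{x_i}.$$
Since the $\theta_i$ decrease geometrically, $\sigma_t$ is at least half the sum of the bounds imposed on it. Hence $\sum_i\theta_i2^{x_i}\le2\sum_t\sigma_t$. Also $e_1\le\sigma_n$. The displayed quantity is thus at most $5\sum_t\sigma_t$, and Lemma 1 applies. □

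## 6. Conclusions

We have measured the strength of the time constraints of (S-DMP) for open windows, with the routing polytope described exactly. The constraints of [1] leave a gap of order $n$, and inequalities (5) reduce it to at most $(\sqrt n+3)/2$. For general travel times, this cannot be improved asymptotically by certifiable cuts unless NP = coNP, nor by extended formulations of size $\exp(o(n^{1/4}))$ that stay fixed when travel times increase. Polynomially many branches, on the other hand, give a constant gap. The best gap attainable by cuts under the triangle inequality is not determined here, and inequalities (5) have not been tested computationally.

## Appendix. Proof of Lemma 2

Let $k=\lfloor n^{1/4}\rfloor$ and $m=k^2$. We take $C$ large enough that $k\ge2$.

**Step 1: a colouring problem.** Introduce new inputs $\zeta\in\{0,1\}^m$, and consider the circuit $\Gamma(u,\xi)\vee\zeta_1\vee\dots\vee\zeta_m$. Apply the standard reductions from circuits to 3-SAT and from 3-SAT to 3-colouring [17]. They yield a graph with $O(|\Gamma|+m)$ vertices and edges and no isolated vertex. It has a vertex $v_0$ whose colour means "true", and vertices $p_1,\dots,p_q$ and $r_1,\dots,r_m$ representing $u$ and $\zeta$.

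A proper colouring $\chi$ with colours in $\mathbb Z_3$ has a *pattern* $(u,\zeta)$, where $u_i=1$ if and only if $\chi(p_i)=\chi(v_0)$, and $\zeta_i=1$ if and only if $\chi(r_i)=\chi(v_0)$. By correctness of the reductions,
$$(u,\zeta)\text{ is the pattern of a proper colouring}\iff u\in U\text{ or }\zeta\ne0.\tag{6}$$
We use three kinds of *pairs*: the edges, oriented arbitrarily, the *visible pairs* $(p_i,v_0)$, and the *switch pairs* $(r_i,v_0)$.

**Step 2: the instance.** The set $N$ contains $m$ *late* nodes with $e_j=1$. All other nodes have $e_j=0$. They are $3m+k-1$ *spare* nodes, the separators and corridor nodes introduced below, and the nodes of the links.

A *link* $g$ consists of three nodes $g_1,g_2,g_3$, a classical device in Hamiltonicity reductions. We write $g^+=g_1g_2g_3$ and $g^-=g_3g_2g_1$. There is a link $g(f,v,\alpha)$ for each pair $f$, each end $v$ of $f$ and each $\alpha\in\mathbb Z_3$. There are also links $d_1,\dots,d_m$.

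We arrange *blocks* in a row, with one separator node before the first block, one between any two consecutive blocks, and one after the last. Each block has a list of *words* of equal length. In a word, $\bullet$ stands for a late node and $\circ$ for a spare node. The blocks come in the following order.

- **(B1)** One block for each vertex $v$. If $v$ belongs to the pairs $f_1,\dots,f_\ell$, the words are $g^+(f_1,v,\alpha)\cdots g^+(f_\ell,v,\alpha)$, for $\alpha\in\mathbb Z_3$.
- **(B2)** One block for each pair $f=(v,v')$. Write $[v,\alpha]=g^-(f,v,\alpha+1)\,g^-(f,v,\alpha+2)$, and similarly for $v'$. The words are:
  - $[v,\alpha][v',\beta]$ with $\alpha\ne\beta$, if $f$ is an edge;
  - $[v,\alpha][v',\beta]$ for all $\alpha,\beta$, if $f$ is visible;
  - $[v,\alpha][v',\beta]\,d_i^+$ with $\alpha\ne\beta$, and $[v,\alpha]\bullet\circ\circ\,[v',\alpha]$ for all $\alpha$, if $f$ is the $i$th switch pair.
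- **(B3)** A *corridor*, whose only word consists of new nodes, in sufficient number to make $|N|=n$.
- **(B4)** One block for each $i=1,\dots,m$, with words $\circ\circ\circ$ and $d_i^-$.
- **(B5)** The $2k$ *final* blocks: $k-1$ *long* blocks of length $k$, then $k$ *short* blocks of length 1, and one *reserve* block of length $k-1$. Each has a *full* word $\bullet\cdots\bullet$ and an *empty* word $\circ\cdots\circ$.

Only $O(|\Gamma|+m)$ nodes lie outside the corridor, so the construction is possible if $C$ is large. Let $h=O(|\Gamma|+m)$ be the position of the separator preceding the corridor when one word is written in each block.

Let $D$ be the set of arcs joining consecutive nodes when some word is written between its two separators, with the symbols $\bullet$ and $\circ$ replaced by distinct nodes of the proper types. Set $c_{ij}=0$ on $D$ and on the arcs leaving the depot, and $c_{ij}=n$ elsewhere. In the block of the $i$th visible pair, consider the arcs from the end of $[v,\alpha]$ to the beginning of $[v',\beta]$. Let $A^1_i$ contain those with $\alpha=\beta$, and $A_i^0$ those with $\alpha\neq\beta$.

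**Step 3: proof of (c).** Consider a path satisfying the hypotheses of (c). In $D$, the first separator has no entering arc and the last has no leaving arc. They are therefore the first and last nodes of $N$ on the path.

The middle node of a link has only two neighbours in $D$, so every link is traversed as $g^+$ or as $g^-$. The form $g^+$ is entered at $g_1$ and left at $g_3$, whereas $g^-$ is entered at $g_3$ and left at $g_1$. Hence each form can be entered and left only by the arcs created for that form.

The path must first follow one word in each block of (B1), which defines a colour $\chi(v)$ for every vertex $v$. The other words of (B1) can be entered only from separators that have now been used. Every remaining link $g(f,v,\alpha)$ must therefore be traversed as $g^-$.

We treat the blocks of (B2) in order. Suppose that the path has reached the separator opening the block of $f=(v,v')$, no later than it would by following one word in each earlier block. A late node met in this block would lie within the first $h$ positions, which is excluded. So the path traverses one or two links $g^-(f,v,\cdot)$, then one or two links $g^-(f,v',\cdot)$, then possibly $d_i^+$, and arrives at the closing separator. This takes no more positions than a word of the block, so the induction continues.

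No link of $f$ can be left for later. A remaining link at $v$ can be entered only from the opening separator or from another link of $f$ at $v$, and all of these have been used. A remaining link at $v'$ can be left only towards a used link at $v'$, or towards the closing separator, directly or through $d_i^+$. The path could not then reach the last separator.

Thus both remaining links at each end are traversed. The arcs between them force the order $[v,\chi(v)][v',\chi(v')]$, with a direct arc between the two halves. For an edge or a switch pair, this arc exists only if $\chi(v)\ne\chi(v')$. Hence $\chi$ is proper and has a pattern $(u,0)$, so $u\in U$ by (6). For the $i$th visible pair, the arc belongs to $A_i^{u_i}$. This proves (c).

**Step 4: proof of (a) and (b).** A *scenario* consists of a vector $\zeta\in\{0,1\}^m$ and a set of full final blocks of total length $m-|\zeta|$, where $|\zeta|$ is the number of ones in $\zeta$. Given a scenario and $u\in\{0,1\}^q$ such that $u\in U$ or $\zeta\ne0$, we form a random path as follows.

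Take a proper colouring with pattern $(u,\zeta)$, and permute its colours uniformly at random. This is the device used in the zero-knowledge proof of Goldreich et al. [18]. In (B1) and (B2), write the words corresponding to the permuted colouring. In (B4), write $d_i^-$ if $\zeta_i=1$ and $\circ\circ\circ$ otherwise. In (B5), follow the scenario.

Every link now occurs exactly once, and there are $m$ symbols $\bullet$. The final blocks have total length $m+k-1$, so the number of symbols $\circ$ is
$$2|\zeta|+3(m-|\zeta|)+(k-1+|\zeta|)=3m+k-1.$$
Replace these symbols by the late and spare nodes, using uniformly random bijections. The result is a Hamiltonian path $\pi$ with zero travel time.

Each block occupies fixed positions between fixed separators. Its contribution to $\mathbb E\,w^\pi$ is therefore a linear function of the distribution of its own word. This distribution is as follows.

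- For a vertex or an edge, the word is uniformly distributed.
- For a visible or switch pair, it is uniform among the words with equal colours or among those with different colours, according to $u_i$ or $\zeta_i$.
- In (B3) it is fixed, and in (B4) and (B5) it is determined by $\zeta_i$ or by whether the block is full.

Consequently, when the scenario is also random, $\mathbb E\,w^\pi$ is an affine function of $u$, of the probabilities $\Pr[\zeta_i=1]$, and of the probabilities that the individual final blocks are full. This function can be computed block by block in polynomial time, without knowing any colouring.

Let $\nu=(k-1)/m$. The following table defines two distributions $\mu_1$ and $\mu_2$ on scenarios. Within each row, all choices are uniform. One checks in each row that $|\zeta|$ and the lengths of the full blocks add up to $m$.

| Type | $\lvert\zeta\rvert$ | Full long blocks | Full short blocks | Reserve block | $\mu_1$ | $\mu_2$ |
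|---|---|---|---|---|---|---|
| I | $1$ | $k-1$ | $k-1$ | empty | $1-\nu$ | $0$ |
| II | $1$ | $k-2$ | $k$ | full | $\nu$ | $0$ |
| III | $0$ | $k-1$ | $k$ | empty | $0$ | $1-1/k$ |
| IV | $0$ | $k-1$ | $1$ | full | $0$ | $\nu$ |
| V | $m$ | $0$ | $0$ | empty | $0$ | $1/m$ |

Under both distributions, $\zeta_i=1$ with probability $1/m$, and the reserve block is full with probability $\nu$. A given long block is empty with probability $\nu/(k-1)=1/m$ under $\mu_1$, and with probability $1/m$ under $\mu_2$. A given short block is empty with probability $(1-\nu)/k$ under $\mu_1$. Under $\mu_2$, this probability is
$$\nu\,\frac{k-1}k+\frac1m=\frac{m-k+1}{km}=\frac{1-\nu}k.$$
The two distributions thus give the same affine function of $u$, which we call $\Phi$.

Under $\mu_1$ we always have $\zeta\ne0$, so the random path exists for every $u\in\{0,1\}^q$. Hence $\Phi$ maps the vertices of the cube, and therefore the whole cube, into $Q$. Property (a) holds at the vertices by construction, and elsewhere because $\Phi$ is affine.

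Finally, let $u\in U$, so that the random path also exists under $\mu_2$. For type V, the service times $\sigma_t=1$ are feasible. For types III and IV, all late nodes lie in the final blocks, which are contained in the last $m+3k$ positions. We may then take $\sigma_t=0$ for $t\le n-m-3k$, and $\sigma_t=1$ afterwards. Averaging these feasible points gives $(\sigma^*,\Phi(u))\in P(c,e)$, where
$$\sigma^*_t=\begin{cases}1/m&\text{if }t\le n-m-3k,\\1&\text{otherwise.}\end{cases}$$
Since $\sum_t\sigma_t^*\le n/m+m+3k=2\sqrt n+O(n^{1/4})$, this proves (b) and the lemma. □
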